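# Solving Sequential Security Games with a Sublinear Number of Utility Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normal-form game with sequential strategies (NFGSS), each of two opponents controls an acyclic Markov decision process. Lisý, Davis, and Bowling proved that CFR⁺ solves these games in a number of iterations quadratic in both the number of states and the inverse precision. Later methods improve the dependence on the precision, but their worst-case bounds remain at least linear in the number of states. We show that every NFGSS with $d$ state-action pairs and utility range $\Delta$ can be solved to precision $\epsilon$ with $\tilde O(\sqrt{d\Delta/\epsilon})$ utility evaluations of the kind that CFR⁺ makes in each iteration. Neither exponent can be lowered without raising the other. The algorithm is randomized, and a deterministic variant needs $\tilde O(d^{2/3}(\Delta/\epsilon)^{1/3})$ evaluations. For patrolling on a fixed map, we also prove a bound that is polylogarithmic in the duration of the game.

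---

A ticket inspector on a train line (Jiang et al. 2013) or a patrol guarding a border (Bosansky et al. 2015) makes a long series of local decisions. Such a player has exponentially many complete plans, although the possible moves fit in a graph of moderate size. Normal-form games with sequential strategies (Bosansky et al. 2015) describe these situations compactly. Iterative solvers access the payoffs of an NFGSS through one operation, which computes the marginal utility of every state-action pair against the opponent's current strategy. We call this operation an *evaluation* and ask how many are needed.

Lisý, Davis, and Bowling (2016) adapted CFR⁺ (Zinkevich et al. 2008; Tammelin et al. 2015) to this class. Their Proposition 3 and Theorem 5 give $O(|S|^2|A|\lambda^2)$ iterations, where $|S|$ and $|A|$ bound the numbers of states and actions and $\lambda=\Delta/\epsilon$. Entropic first-order methods need $O(\lambda\log n)$ evaluations, where $n$ is the number of pure strategies (Nemirovski 2004). They have compact versions for sequential strategy spaces (Farina, Kroer, and Sandholm 2021; Farina et al. 2022). Karmarkar, O'Carroll, and Sidford (2025; 2026) reduced the count for matrix games to $\lambda^{2/3}\operatorname{polylog}(n,\lambda)$, and the exponent $2/3$ is optimal (Kornowski and Shamir 2026; Wu and Fang 2026).

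In an NFGSS, however, $\log n$ can be proportional to the number $d$ of state-action pairs. None of these bounds then beats reading the whole game, which takes $d$ evaluations. Sherman (2017) avoids this problem for a box playing against a simplex. We know of no published bound for all NFGSS that is sublinear in $d$, even at constant precision.

This paper proves the following bounds. Here $W$ measures how well one strategy can cover all state-action pairs.

| Result | Number of evaluations |
|---|---|
| Every NFGSS, randomized (Theorem 5a) | $O(\sqrt{d\lambda}\,\log d+\sqrt d\,\log^4 d)$ |
| Every NFGSS, deterministic (Theorem 5b) | $O(d^{2/3}(\lambda\log d)^{1/3})$ |
| Coverage number $W$, deterministic (Theorem 6) | $O(W^2\lambda\log^2 d)$ |
| Lower bound for $W=2$, $\lambda=\Theta(d\log d)$ (Theorem 7) | $\Omega(d)$ |

With boundedly many actions, the first bound is the fourth root of the CFR⁺ bound, up to logarithms. We first show that the payoffs of every NFGSS are controlled by a weighted Euclidean norm with small weights. We then learn such weights with $\tilde O(\sqrt d)$ evaluations and use them in a level method. Our algorithms solve convex programs of polynomial size between evaluations. We assume that these are solved exactly, and we make no claim about total running time.

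## Game Model

Player $i\in\{1,2\}$ controls a known finite acyclic Markov decision process (MDP), whose transitions may be stochastic. We discard unreachable states and let $d\ge2$ be the total number of state-action pairs of the two players. A strategy is represented by the vector $\delta_i$ of probabilities with which it executes each pair. These vectors are exactly the nonnegative solutions of the flow equations of the MDP. A solution is realized by choosing actions in each state in proportion to $\delta_i$.

Player 1 maximizes and player 2 minimizes
$$u(\delta_1,\delta_2)=\delta_1^\top U\delta_2,$$
where $U$ is the matrix of marginal utilities. The solver is given a bound $\Delta\ge\max u-\min u$ and a precision $0<\epsilon\le\Delta$. Only expected utilities enter $\Delta$, so it can be much smaller than the range of payoffs over terminal histories.

An *evaluation* at a profile $(\delta_1,\delta_2)$ returns $U\delta_2$ and $U^\top\delta_1$. It is the solver's only access to $U$. Each iteration of CFR⁺ computes one product of each type.

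## Background

This section puts the game in a symmetric form and lists the standard facts used later.

### Symmetric Form

Let $Z\subset\mathbb R^d$ be the polytope of profiles $z=(\delta_1,\delta_2)$, with coordinates indexed by $e$. Let $V$ be the solution space of the homogeneous flow equations. We assume $V\ne\{0\}$, since otherwise there is only one profile. If $z\in Z$, $f\in V$, and $z+f\ge0$, then $z+f\in Z$. Define
$$J=\begin{pmatrix}0&U\\-U^\top&0\end{pmatrix},\qquad \operatorname{gap}(z)=\max_{w\in Z}w^\top Jz .$$
The gap is the sum of the players' gains from best responding. A profile with gap at most $\epsilon$ is therefore an $\epsilon$-Nash equilibrium. For $w,z\in Z$, the number $w^\top Jz$ is a difference of two utilities, so $|w^\top Jz|\le\Delta$.

The uniform strategies give a strictly positive point of $Z$. Hence $\sum_e\ln z_e$ has a strictly positive maximizer $c^\circ$ on $Z$. Its optimality condition is $\sum_e z_e/c^\circ_e=d$ for all $z\in Z$. We divide coordinate $e$ by $c_e^\circ$, transform $J$ accordingly, and divide $J$ and $\epsilon$ by $\Delta$. The matrix $J$ remains skew-symmetric, and for all $w,z\in Z$,
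$$\mathbf 1\in Z,\qquad \sum_e z_e=d,\qquad |w^\top Jz|\le1. \tag{1}$$
Once $J\mathbf 1$ is known, one evaluation at $\mathbf 1+tf$, with $t>0$ small, gives $Jf$ for any $f\in V$.

Products, squares, and inequalities of vectors are coordinatewise. For $q\ge0$ we write $\|f\|_q^2=\sum_e q_ef_e^2$.

### Standard Inequalities

**(F1)** If $B,H$ are Hermitian and $p\ge2$ is a power of two, then $\operatorname{tr}\big((BH)^p\big)\le\operatorname{tr}(B^pH^p)$ (Thompson 1965; Bhatia 1997, Section IX.3).

**(F2)** Let $f_1,\dots,f_k$ be independent centered Gaussian vectors with covariance $\Sigma$, and let $C\succeq0$. Except with probability $2e^{-k/11}$, the mean $\frac1k\sum_j f_j^\top Cf_j$ is within a factor of two of $\operatorname{tr}(\Sigma C)$. Indeed, their ratio is a convex combination of variables distributed as $\chi_k^2/k$. By Jensen's inequality it obeys the Chernoff bounds for $\chi_k^2/k$.

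**(F3)** There are constants $0<c_1\le c_2$ such that the smallest singular value $s$ of an $N\times N$ standard Gaussian matrix satisfies $c_1t\le\Pr(s\le t/\sqrt N)\le c_2t$ for all $N$ and $0<t\le1$ (Szarek 1991).

## NFGSS as a Weighted Euclidean Game

An example explains what we are looking for. In the *chain game*, each player passes through $N$ states and makes a binary choice in each. Strategies correspond to points $x,y\in[-1,1]^N$, and $\log n$ is proportional to $d=4N$. If the utility is $y^\top Mx$, Grothendieck's theorem gives weights $q,q'$ of total mass $O(\Delta)$ with $|y^\top Mx|\le\|x\|_q\|y\|_{q'}$. In these norms the squared radii of the strategy spaces are $O(\Delta)$, however long the chain is.

The strategy space of a general MDP is not a cube, and one strategy may use a pair far more often than another. We show that a useful form of the statement survives. The combination of random signs with a separation argument comes from the factorization theory of Grothendieck, Pietsch, Maurey, and Krivine (see Pisier 2012). Put
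$$\Lambda=4\ln(2d)+4 .$$

**Lemma 1.** *Let $c\in Z$ be strictly positive. If finitely many vectors $f_j,g_j\in V$ satisfy $\sum_jf_j^2\le c^2$ and $\sum_jg_j^2\le c^2$, then $\sum_jf_j^\top Jg_j\le\Lambda/2$.*

*Proof.* Write $|f|_c=\max_e|f_e|/c_e$. For nonzero $f\in V$, both points $c\pm f/|f|_c$ lie in $Z$. Thus $f/|f|_c$ is half the difference of two profiles, and (1) gives $f^\top Jg\le|f|_c|g|_c$ on $V$.

Take independent uniform signs $s_j$, and let $f=\sum_js_jf_j$ and $g=\sum_js_jg_j$. Hoeffding's inequality gives $\Pr(|f|_c^2>t)\le\min\{1,2de^{-t/2}\}$. Integrating, $\mathbb E|f|_c^2\le\Lambda/2$, and the same holds for $g$. By Cauchy–Schwarz,
$$\sum_jf_j^\top Jg_j=\mathbb E[f^\top Jg]\le\Lambda/2. \qquad\blacksquare$$

**Proposition 2.** *There is a vector $q^*\ge0$ such that $\langle q^*,z\rangle\le\Lambda$ for all $z\in Z$, and*
$$|f^\top Jg|\le\tfrac12\big(\|f\|_{q^*}^2+\|g\|_{q^*}^2\big)\qquad\text{for all }f,g\in V. \tag{2}$$

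*Proof.* Let $\mathcal X$ consist of the vectors $\frac12\sum_j(f_j^2+g_j^2)$ over all finite families in $V$ with $\sum_jf_j^\top Jg_j=1$. It is convex, since families can be rescaled and concatenated. If it is empty, take $q^*=0$. Otherwise consider the open convex set
$$\mathcal D=\{x\in\mathbb R^d:\ x<z/\Lambda\text{ for some }z\in Z\}.$$

Suppose that $x\in\mathcal X\cap\mathcal D$. Then $x\le\theta z/\Lambda$ for some $z\in Z$ and $0<\theta<1$. The point $c=(z+\mathbf 1)/2$ lies in $Z$ and satisfies $z\le c^2$. Hence both $\sum_jf_j^2$ and $\sum_jg_j^2$ are at most $(2\theta/\Lambda)c^2$. After rescaling, Lemma 1 gives $1\le\theta$, a contradiction.

The two sets are therefore separated. There are $q^*\ne0$ and $\alpha$ such that $\langle q^*,\cdot\rangle$ is at most $\alpha$ on $\mathcal D$ and at least $\alpha$ on $\mathcal X$. Since $\mathcal D$ is downward closed, $q^*\ge0$. Its closure contains $\mathbf 1/\Lambda$, so $\alpha>0$, and we rescale to $\alpha=1$. The inequality on $\mathcal D$ gives $\langle q^*,z\rangle\le\Lambda$. The inequality on $\mathcal X$, applied to single pairs, gives (2). ∎

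Taking $z=\mathbf 1$ shows that $\sum_eq_e^*\le\Lambda$. Neither proof used the middle identity in (1).

## Learning the Weights

The vector $q^*$ depends on $U$ and is unknown. The procedure in Figure 1 finds a substitute that is valid on a subspace of small codimension. It follows the pattern of matrix multiplicative weights with Gaussian sketches (Arora and Kale 2007), with a matrix power in place of the exponential (compare Allen-Zhu, Liao, and Orecchia 2015).

Let $p$ be the least power of two with $p\ge\max\{2,\log_2d\}$, and set
$$m=\big\lceil1024\sqrt d\,(p+1)\ln d\big\rceil,\qquad k=\big\lceil11\ln\big(2md(d+2)\big)\big\rceil,$$
$$\mathcal C=\big\{b:\ 0\le b\le(\Lambda/\sqrt d)\mathbf 1,\ \ \langle b,z\rangle\le\Lambda\text{ for all }z\in Z\big\}.$$
By linear programming duality, $\mathcal C$ has a compact description that depends only on the MDPs. For an inner product $G$ on $V$, define $L_G:V\to V$ by $\langle f,L_Gg\rangle_G=f^\top Jg$. Applying $L_G$ to a vector costs one evaluation.

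**LearnWeights**

1. Set $q:=(\Lambda/d)\mathbf 1$, $V_0:=V$, and $\|\cdot\|_G:=\|\cdot\|_q$. Repeat lines 2–5 for $m$ rounds.
2. Draw independent standard Gaussians $\gamma_1,\dots,\gamma_k$ in $(V,G)$. Set $f_j:=L_G^{p/2}\gamma_j$.
3. Choose $b\in\mathcal C$ maximizing $\sum_j\|f_j\|_b^2$.
4. Set $q:=q+b/(2p\sqrt d)$ and $V_0:=\{g\in V_0:\langle f_j,g\rangle_G=0\text{ for all }j\}$.
5. Replace $G$ by the inner product with the following squared norm, where $0/0=0$:
$$\|g\|_G^2+\frac1{2p}\left(\frac{\|g\|_b^2}{\sqrt d}+\frac{\sum_j\langle f_j,g\rangle_G^2}{\sum_j\|f_j\|_G^2}\right).$$
6. Return $q$ and $V_0$.

*Figure 1: Learning a norm that controls the payoffs.*

Line 2 samples directions in which the payoffs are large compared with the current norm. Line 5 enlarges the norm in two ways. The diagonal term makes progress when there are many such directions, and the low-rank term makes progress when there are few. Line 4 records the diagonal part in $q$ and keeps a subspace $V_0$ on which the low-rank part vanishes.

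**Proposition 3.** *LearnWeights makes $O(\sqrt d\log^4d)$ evaluations. It returns $q>0$ with $\max_{z\in Z}\langle q,z\rangle=O(\log^2d)$ and a subspace $V_0$ of codimension $O(\sqrt d\log^3d)$ in $V$. With probability at least $1-1/d$,*
$$|f^\top Jg|\le\|f\|_q\|g\|_q\qquad\text{for all }f,g\in V_0. \tag{3}$$

The proof is in the appendix. It shows that, until the norm of $L_G$ is at most one, each round reduces the sum of the $p$th powers of its singular values by a factor $1-\Omega(1/\sqrt d)$.

## A Level Method for NFGSS

The solver takes any weights $q>0$ and any subspace $V_0\subseteq V$. It is a level method (Lemaréchal, Nemirovskii, and Nesterov 1995) that keeps a set $K$ of profiles which exploit every accepted proposal by at least $\epsilon$. It also keeps a low-rank model of the payoffs and repairs the model when a prediction fails. This use of failed predictions follows Karmarkar, O'Carroll, and Sidford (2025).

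To describe the solver, multiply coordinate $e$ by $\sqrt{q_e}$, so that $\|\cdot\|_q$ becomes the Euclidean norm. Put $\tau=\sqrt{\epsilon/2}$ and
$$\phi(t)=\begin{cases}t^2/2,&t\le2\tau,\\ 2\tau t-2\tau^2,&t>2\tau.\end{cases}$$

Let $\Pi$ be the orthogonal projection onto the current $V_0$. The solver always knows $J$ on $V\cap V_0^\perp$. It spends one evaluation per dimension of this space at the start, and one per added dimension whenever $V_0$ shrinks. Given a center $c\in Z$, its model is
$$\mu(w,z)=w^\top Jz-\big(\Pi(w-c)\big)^\top J\,\Pi(z-c).$$
The model is known once $Jc$ is known. Indeed, for $f=w-c$ and $g=z-c$,
$$\mu(w,z)=(f-g)^\top Jc+f^\top J(g-\Pi g)-(\Pi g)^\top J(f-\Pi f).$$

**Solve$(q,V_0)$**

1. Set $K:=Z$, $F:=\emptyset$, and $\phi_e:=\phi$ for all $e$. Repeat lines 2–7 while $K\ne\emptyset$.
2. Choose $c\in K$ minimizing $\Phi(z)=\sum_e\phi_e(z_e)$. Evaluate at $c$.
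3. For every $e\notin F$ with $c_e\ge\tau$: add $e$ to $F$, replace $\phi_e$ by its tangent line at $c_e$, and set $V_0:=\{f\in V_0:f_e=0\}$.
4. Set $B:=\{w\in Z:\sum_{e\notin F}(w_e-c_e)^2\le\tau^2\}$.
5. Find $z\in B$ with $\mu(w,z)\le0$ for all $w\in B$. Evaluate at $z$.
6. *Repair.* If some $w\in B$ has $w^\top Jz\ge\epsilon$, restrict $V_0$ to the vectors orthogonal to $\Pi(w-c)$ and $\Pi(z-c)$.
7. *Cut.* Otherwise, accept $z$ and set $K:=\{w\in K:w^\top Jz\ge\epsilon\}$.
8. Return the convex combination of accepted profiles with the smallest gap.

*Figure 2: The level method.*

Line 3 handles pairs whose weighted probability has become large. Each costs at most one evaluation and is unrestricted in line 4 from then on. The point in line 5 exists by the minimax theorem, because $\mu$ is antisymmetric and affine in each argument and $B$ is nonempty, compact, and convex. Lines 6–8 need only evaluations already made, apart from those caused by shrinking $V_0$.

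**Proposition 4.** *Let $R=\max_{z\in Z}\sum_e\sqrt{q_e}\,z_e$, computed before rescaling, and let $r$ be the initial codimension of $V_0$ in $V$. Solve returns a profile with gap at most $\epsilon$. It makes $\rho\le d/2$ repairs and at most*
$$r+12R/\sqrt\epsilon+4\rho+3$$
*evaluations. Each repair removes directions $f,g\in V_0$ with $f^\top Jg\ge2\|f\|_q\|g\|_q>0$. In particular, $\rho=0$ if (3) holds.*

*Proof.* We work in the rescaled coordinates, where $\sum_ez_e\le R$ on $Z$.

1) *Repairs.* Vectors in $V_0$ vanish on $F$, so $\|\Pi(w-c)\|\le\tau$ for every $w\in B$. In a repair, let $f=\Pi(w-c)$ and $g=\Pi(z-c)$. Then
$$f^\top Jg=w^\top Jz-\mu(w,z)\ge\epsilon=2\tau^2\ge2\|f\|\|g\|.$$
Since $J$ is skew-symmetric and $f^\top Jg>0$, these vectors are linearly independent. Each repair thus lowers $\dim V_0$ by two.

2) *The minimum of $\Phi$ grows.* The number $\theta=\min_K\Phi$ is initially nonnegative. Line 3 keeps $\Phi$ convex and differentiable, and it preserves its value and gradient at $c$. Hence $c$ remains a minimizer and $\theta$ is unchanged. Repairs do not change $\theta$ either.

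Suppose that $w$ survives a cut. Then $w\notin B$, so the segment from $c$ to $w$ contains a point $w'$ with $\sum_{e\notin F}(w'_e-c_e)^2=\tau^2$. This point lies in the old set $K$. For $e\notin F$ we have $c_e<\tau$ and $w'_e\le2\tau$, so $\phi_e$ is quadratic between them. For $e\in F$ it is affine. Therefore
$$\Phi(w')=\Phi(c)+\nabla\Phi(c)^\top(w'-c)+\tau^2/2\ge\Phi(c)+\tau^2/2.$$
Convexity gives $\Phi(w)\ge\Phi(w')$. Every cut that leaves $K$ nonempty therefore raises $\theta$ by at least $\tau^2/2$.

3) *An upper bound on $\Phi$ falls.* A tangent introduced in line 3 has the form $st-s^2/2$ with $\tau\le s\le2\tau$. For $t\ge0$ it is at most $2\tau t-\tau^2/2$. Also $\phi(t)\le2\tau t$ for $t\geq 0$. Hence
$$\Phi\le2\tau R-|F|\tau^2/2\quad\text{on }Z.$$
Together with step 2, this shows that the number of cuts so far plus $|F|$ is at most $4R/\tau$ while $K\ne\emptyset$. The algorithm therefore terminates, and its total number $h$ of cuts satisfies $h+|F|\le4R/\tau+1$.

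4) *Evaluations.* Lines 2 and 5 use $2(h+\rho)$ evaluations. Learning $J$ on $V\cap V_0^\perp$ uses at most $1+r+|F|+2\rho$. Their sum is at most $r+8R/\tau+4\rho+3$, and $8/\tau\le12/\sqrt\epsilon$.

5) *Precision.* Let $z^1,\dots,z^h$ be the accepted profiles. At termination, every $w\in Z$ has $w^\top Jz^j<\epsilon$ for some $j$. By the minimax theorem,
$$\min_{z\in\operatorname{conv}\{z^1,\dots,z^h\}}\operatorname{gap}(z)=\max_{w\in Z}\min_jw^\top Jz^j\le\epsilon. \qquad\blacksquare$$

We can now state the main theorem in the original units.

**Theorem 5.** *Consider any NFGSS with $d$ state-action pairs and utility range at most $\Delta$, and let $0<\epsilon\le\Delta$.*

*(a) LearnWeights followed by Solve always returns a profile with gap at most $\epsilon$. With probability at least $1-1/d$, and also in expectation, the number of evaluations is*
$$O\Big(\sqrt{d\Delta/\epsilon}\,\log d+\sqrt d\,\log^4d\Big).$$

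*(b) A deterministic algorithm returns such a profile with $O\big(d^{2/3}(\Delta\log d/\epsilon)^{1/3}\big)$ evaluations.*

*Proof.* We use the normalization (1).

(a) By Cauchy–Schwarz and Proposition 3,
$$R^2\le\max_{z\in Z}\Big(\sum_ez_e\Big)\langle q,z\rangle=O(d\log^2d).$$
When (3) holds there are no repairs, and Propositions 3 and 4 give the bound. Otherwise the repairs add at most $2d$ evaluations. This happens with probability at most $1/d$.

(b) Run Solve with $q=\kappa\mathbf 1$ and $V_0=V$, so that $R=d\sqrt\kappa$ and $r=0$. Normalize the two directions from repair $j$ to Euclidean unit vectors $f_j,g_j$ in the coordinates of (1). Then $f_j^\top Jg_j\ge2\kappa$.

Directions from different repairs are orthogonal. Hence the $f_j$ are orthonormal, as are the $g_j$, which gives $\sum_jf_j^2\le\mathbf 1$ and $\sum_jg_j^2\le\mathbf 1$. Lemma 1 with $c=\mathbf 1$ yields $4\rho\le\Lambda/\kappa$. With $\kappa=(\Lambda^2\epsilon/d^2)^{1/3}$, Proposition 4 bounds the evaluations by $13(d^2\Lambda/\epsilon)^{1/3}+3$. ∎

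The proofs use only that $Z$ is a bounded intersection of an affine space with the nonnegative orthant, with a strictly positive point. The theorem therefore also covers linear side constraints on either player, such as budgets on expected resource use. Each inequality adds one slack coordinate to $d$, and coordinates that are identically zero are deleted.

### Long Games on a Fixed Map

Define the *coverage number* $W$ as the least number for which some profile $c^\circ$ satisfies $z\le Wc^\circ$ for all $z\in Z$. The chain game has $W=2$.

For a second example, let both players move deterministically on a map with at most $M$ moves, where waiting is allowed and every move is reversible. A state is a location and a time. For each move, consider two trajectories that reach its origin by a shortest route, wait zero or one steps, and then alternate the move with its reverse. These trajectories cover all reachable pairs. Their uniform mixture shows that $W\le2M$ for every duration.

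**Theorem 6.** *A deterministic algorithm finds a profile with gap at most $\epsilon$ using $O(W^2(\Delta/\epsilon)\log^2d)$ evaluations.*

*Proof.* Normalize so that $\Delta=1$ and the covering profile is $\mathbf 1$. Then $Z\subseteq[0,W]^d$, and Proposition 2 applies. We learn diagonal weights during the run, in the spirit of Duchi, Hazan, and Singer (2011).

Start with $K=Z$, $q=(\Lambda/d)\mathbf 1$, and $\Phi(z)=\frac12\|z\|_q^2$. While $K\ne\emptyset$, let $c$ minimize $\Phi$ on $K$ and let $B=\{w\in Z:\|w-c\|_q^2\le\epsilon\}$. Evaluate at $c$, choose $z\in B$ maximizing $z^\top Jc$, and evaluate at $z$. There are two cases.

- If $w^\top Jz<\epsilon$ for all $w\in B$, accept $z$ and cut $K$ as in Solve.
- Otherwise take $w\in B$ with $w^\top Jz\ge\epsilon$. Put $f=w-c$, $g=z-c$, and $x=(f^2+g^2)/(2W^2)\in[0,1]^d$. Add $\frac12\|\cdot-c\|_{qx}^2$ to $\Phi$, and replace $q$ by $q(\mathbf 1+x)$.

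The output and the proof of its precision are as in Solve.

In the second case, $\epsilon\le w^\top Jz=(w-z)^\top Jc+f^\top Jg\le f^\top Jg$. So (2) gives $\langle q^*,x\rangle\ge\epsilon/W^2$. Since $w,z\in B$, we also have $\langle q,x\rangle\le\epsilon/W^2$ before the update. After $\rho$ such updates, put $y=\rho\epsilon/(\Lambda W^2)$. Then $\sum_eq_e\le\Lambda(1+y)$. Using $\ln(1+t)\ge t/2$ on $[0,1]$,
$$\frac{\Lambda y}{2}\le\sum_eq_e^*\ln\frac{dq_e}{\Lambda}\le\Lambda\ln\big(d(1+y)\big).$$
Thus $y=O(\log d)$ and $\rho=O(W^2\log^2d/\epsilon)$.

The Hessian of $\Phi$ is always $\operatorname{diag}(q)$. An update leaves $\min_K\Phi$ unchanged, and a cut that leaves $K$ nonempty raises it by at least $\epsilon/2$. Since $0\le\Phi\le\frac12W^2\sum_eq_e$ on $Z$, there are at most $1+W^2\Lambda(1+y)/\epsilon$ cuts. ∎

## Lower Bound

The chain game limits how far these results can be improved.

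**Theorem 7.** *There is a constant $c_0>0$ such that the following holds for the chain MDPs with $d=4N$ sufficiently large. Suppose that, for every $U$ with utility range at most $\Delta$, a randomized algorithm finds a profile with gap at most $c_0\Delta/(d\ln d)$ with probability at least $1-1/d$. Then it makes at least $\lfloor d/16\rfloor$ evaluations in the worst case.*

The proof is in the appendix. It adapts the Gaussian argument of Braverman et al. (2020), in the two-sided form of Wu and Fang (2026), to the chain game.

One evaluation determines the gap of a profile. An algorithm with constant success probability, or with a bound on its expected cost, can therefore be amplified at the cost of a factor $O(\log d)$. Two consequences follow. First, no bound $\tilde O(d^\alpha(\Delta/\epsilon)^\beta)$ with $\alpha+\beta<1$ holds for all NFGSS, and both parts of Theorem 5 have $\alpha+\beta=1$. Second, for bounded $W$ the dependence on $\Delta/\epsilon$ in Theorem 6 is optimal up to logarithms.

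## Conclusions

Every NFGSS can be solved with $\tilde O(\sqrt{d\Delta/\epsilon})$ evaluations, assuming only a bound on the range of expected utilities. This improves both exponents of the CFR⁺ guarantee and removes the linear worst-case dependence on the number of states in later first-order bounds. For shallow games, where $\log n$ is small, those bounds can still be lower than ours.

Two questions remain open. First, our lower bound matches Theorem 5 only when $\Delta/\epsilon$ is close to $d$, so the optimal dependence on $d$ at constant precision is unknown. Second, our solvers are centralized and do much more work between evaluations than CFR⁺. We do not know whether the same counts are attainable with local updates in linear time.

## References

Allen-Zhu, Z.; Liao, Z.; and Orecchia, L. 2015. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *STOC*.

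Arora, S., and Kale, S. 2007. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*.

Bhatia, R. 1997. *Matrix Analysis*. Springer.

Bosansky, B.; Jiang, A. X.; Tambe, M.; and Kiekintveld, C. 2015. Combining compact representation and incremental generation in large games with sequential strategies. In *AAAI*.

Braverman, M.; Hazan, E.; Simchowitz, M.; and Woodworth, B. 2020. The gradient complexity of linear regression. In *COLT*.

Duchi, J.; Hazan, E.; and Singer, Y. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12.

Farina, G.; Kroer, C.; and Sandholm, T. 2021. Better regularization for sequential decision spaces: Fast convergence rates for Nash, correlated, and team equilibria. arXiv:2105.12954.

Farina, G.; Lee, C.-W.; Luo, H.; and Kroer, C. 2022. Kernelized multiplicative weights for 0/1-polyhedral games. In *ICML*.

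Jiang, A. X.; Yin, Z.; Zhang, C.; Tambe, M.; and Kraus, S. 2013. Game-theoretic randomization for security patrolling with dynamic execution uncertainty. In *AAMAS*.

Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2025. Solving zero-sum games with fewer matrix-vector products. In *FOCS*.

Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Kornowski, G., and Shamir, O. 2026. The oracle complexity of simplex-based matrix games. arXiv:2412.06990v4.

Lemaréchal, C.; Nemirovskii, A.; and Nesterov, Y. 1995. New variants of bundle methods. *Mathematical Programming* 69.

Lisý, V.; Davis, T.; and Bowling, M. 2016. Counterfactual regret minimization in sequential security games. In *AAAI*. Version with corrected appendix.

Nemirovski, A. 2004. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization* 15.

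Pisier, G. 2012. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society* 49.

Sherman, J. 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*.

Szarek, S. J. 1991. Condition numbers of random matrices. *Journal of Complexity* 7.

Tammelin, O.; Burch, N.; Johanson, M.; and Bowling, M. 2015. Solving heads-up limit Texas hold'em. In *IJCAI*.

Thompson, C. J. 1965. Inequality with applications in statistical mechanics. *Journal of Mathematical Physics* 6.

Wu, W., and Fang, C. 2026. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2008. Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems 20*.

## Proof of Proposition 3

We have $p,k=O(\log d)$ and $m=O(\sqrt d\log^2d)$. The procedure makes at most $1+mkp/2$ evaluations and imposes at most $mk$ equations on $V_0$. For $z\in Z$,
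$$\langle q,z\rangle\le\Lambda+\frac{m\Lambda}{2p\sqrt d}=O(\log^2d).$$
It remains to prove (3). Let $\sigma$ be the operator norm of $L_G$ on $(V,G)$, that is, the largest value of $f^\top Jg$ with $\|f\|_G,\|g\|_G\le1$. It never increases, because the norm only grows. Since $\|\cdot\|_G=\|\cdot\|_q$ on $V_0$, it suffices to show that $\sigma\le1$ at the end.

**Notation.** Fix a round with $\sigma>1$, and use a $G$-orthonormal basis of $V$. The matrix $H=\mathrm iL_G$ is Hermitian with norm $\sigma$. Put
$$\Psi=\operatorname{tr}H^p,\qquad X=H^p/\Psi.$$
Since $p$ is even, $X$ is real and positive semidefinite with trace one. For a weight vector $b$, let $Q_b$ be the matrix of the form $\|\cdot\|_b^2$. Its rank is at most the number of nonzero entries of $b$. For real $f,g$, the vector $\xi=f+\mathrm ig$ satisfies $\xi^*H\xi=-2f^\top L_Gg$. Thus (2) says that $\pm H\preceq Q_{q^*}$.

**One of the two updates is useful.** Let $\bar q_e=\min\{q_e^*,\Lambda/\sqrt d\}$. Then $\bar q\in\mathcal C$. Since $\sum_eq_e^*\le\Lambda$, the vector $q^*-\bar q$ has at most $\sqrt d$ nonzero entries. We claim that
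$$\operatorname{tr}(XQ_{\bar q})\ge\frac14\qquad\text{or}\qquad\operatorname{tr}X^2\ge\frac1{64\sqrt d}. \tag{4}$$

Each matrix $\pm H-Q_{\bar q}$ is bounded above by both $Q_{q^*-\bar q}$ and $\sigma I$. It therefore has at most $\sqrt d$ positive eigenvalues, each at most $\sigma$. Consequently
$$\pm H\preceq Q_{\bar q}+\sigma P_\pm$$
for orthogonal projections $P_\pm$ of rank at most $\sqrt d$. Split $X=X_++X_-$ along the positive and negative eigenspaces of $H$. Cauchy–Schwarz for the trace inner product gives
$$\operatorname{tr}(X|H|)=\operatorname{tr}(X_+H)-\operatorname{tr}(X_-H)\le\operatorname{tr}(XQ_{\bar q})+2\sigma d^{1/4}\sqrt{\operatorname{tr}X^2}.$$
The power mean inequality and $p\ge\log_2d$ give
$$\operatorname{tr}(X|H|)=\frac{\operatorname{tr}|H|^{p+1}}{\operatorname{tr}|H|^p}\ge(\Psi/d)^{1/p}\ge\sigma/2.$$
Dividing by $\sigma>1$ yields $\frac12\le\operatorname{tr}(XQ_{\bar q})+2d^{1/4}\sqrt{\operatorname{tr}X^2}$, which proves (4).

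**The samples find it.** Each $f_j$ has covariance $H^p=\Psi X$. Put $\hat X=\frac1{k\Psi}\sum_jf_jf_j^\top$. Apply (F2), conditionally on earlier rounds, to $I$, to $X$, and to the $d$ forms $g\mapsto g_e^2$. By the choice of $k$, with probability at least $1-1/d$ all these estimates hold in every round with $\sigma>1$. Assume that they do.

Then $\operatorname{tr}(\hat XQ_b)$ is within a factor of two of $\operatorname{tr}(XQ_b)$ for every $b\ge0$ simultaneously. For the vector $b$ chosen in line 3,
$$\operatorname{tr}(XQ_b)\ge\tfrac12\operatorname{tr}(\hat XQ_b)\ge\tfrac12\operatorname{tr}(\hat XQ_{\bar q})\ge\tfrac14\operatorname{tr}(XQ_{\bar q}).$$
Also $\operatorname{tr}(X\hat X)/\operatorname{tr}\hat X\ge\frac14\operatorname{tr}X^2$. The new inner product has matrix $I+D$, where
$$D=\frac1{2p}\left(\frac{Q_b}{\sqrt d}+\frac{\hat X}{\operatorname{tr}\hat X}\right).$$
In either case of (4), we obtain $p\operatorname{tr}(XD)\ge1/(512\sqrt d)$.

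**The potential falls.** The vector $b/\sqrt d$ is at most the initial weight vector, so $Q_b/\sqrt d\preceq I$. Hence $0\preceq D\preceq I/p$. For $0\le t\le1/p$ we have $(1+t)^{-p}\le(1+pt)^{-1}\le1-pt/2$. In an orthonormal basis of the new inner product, $H$ becomes $(I+D)^{-1/2}H(I+D)^{-1/2}$. By (F1), the new potential is
$$\operatorname{tr}\Big(\big((I+D)^{-1}H\big)^p\Big)\le\operatorname{tr}\big((I+D)^{-p}H^p\big)\le\Psi\Big(1-\frac p2\operatorname{tr}(XD)\Big)\le\Psi\Big(1-\frac1{1024\sqrt d}\Big).$$

Initially $q^*\le\Lambda\mathbf 1=dq$, so $\sigma\le d$ and $\Psi\le d^{p+1}$. If $\sigma>1$ at the end, then $\sigma>1$ in every round, and finally
$$\sigma^p\le\Psi\le d^{p+1}e^{-m/(1024\sqrt d)}\le1.$$
This contradiction proves (3). □

## Proof of Theorem 7

Write $x_j$ and $y_j$ for the differences between the two action probabilities in state $j$ of the two chains. Let $\Gamma$ be an $N\times N$ standard Gaussian matrix. With the constants of (F3), set
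$$\ell=3\sqrt{\ln N},\qquad\kappa=\frac{\sqrt N}{\ell},\qquad\eta=\frac{c_1}{16c_2},\qquad t=\frac{\eta}{2\ell},$$
and consider the utility
$$u(x,y)=\kappa x_1-y^\top\Gamma x.$$
This is an NFGSS. The linear term is obtained by pairing player 1's first actions with both first actions of player 2. An evaluation reveals nothing about $\Gamma$ beyond $\Gamma x$ and $\Gamma^\top y$.

Except with probability $e^{-N/2}$ we have $\|\Gamma\|\le3\sqrt N$, and then the utility range is at most $\Delta=8N^{3/2}$. Put $\epsilon=\kappa t/3$. Then $\epsilon\ge c_0\Delta/(d\ln d)$ for $c_0=\eta/108$. The value of the game is
$$\nu=\max_{x\in[-1,1]^N}\big(\kappa x_1-\|\Gamma x\|_1\big)\ge0.$$
We use two standard estimates for a uniform unit vector $v$:
$$\Pr(\|v\|_\infty>1/\kappa)\le2Ne^{-\ell^2/2}=O(1/N),\qquad\Pr(|v_1|<\eta/\sqrt N)\le\eta.$$

**The value is often zero.** Let $y^*$ solve $\Gamma^\top y^*=(1,0,\dots,0)^\top$. Its direction is uniform. The number $1/\|y^*\|$ is the distance from the first column of $\Gamma$ to the span of the others, so it is distributed as the absolute value of a standard Gaussian. For large $N$, with probability at least $0.3$ we therefore have $\|y^*\|\le1$ and $\kappa y^*\in[-1,1]^N$. In that event $u(x,\kappa y^*)=0$ for all $x$, and $\nu=0$.

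**A small singular value makes it positive.** Let $s$ be the smallest singular value of $\Gamma$, and let $v$ be a corresponding right singular vector with a random sign. The vector $v$ is uniform and independent of $s$. Let $\mathcal S$ be the event $s\le t/\sqrt N$. If $\mathcal S$ holds, $\|v\|_\infty\le1/\kappa$, and $|v_1|\ge\eta/\sqrt N$, then one of $x=\pm\kappa v$ shows that
$$\nu\ge\kappa\eta/\ell-\kappa t=3\epsilon.$$
By (F3),
$$\Pr(\mathcal S\text{ and }\nu<3\epsilon)\le\eta c_2t+O(1/N)=c_1t/16+O(1/N). \tag{5}$$

**Few evaluations cannot exclude $\mathcal S$.** Suppose that at most $h=\lfloor N/4\rfloor$ evaluations have been made. Let $X$ and $Y$ be the spans of the vectors $x$ and $y$ used. Reveal further products $\Gamma^\top y$ so that $Y$ contains $\Gamma X$ and has dimension $2h$.Given all answers and the algorithm's random choices, the block of $\Gamma$ from $X^\perp$ to $Y^\perp$ is standard Gaussian. This follows by induction, because after a change of orthonormal bases each product reveals at most one row or column of the remaining block (Wu and Fang 2026, Lemma 5.1).

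Put $N'=N-2h\ge N/2$. The space $\{x:\Gamma x\perp Y\}$ is determined by the answers and has dimension at least $N'$. Let $E$ be an isometry from $\mathbb R^{N'}$ into it. Factor $P_{X^\perp}E=OC$, where $P$ denotes orthogonal projection, $O$ is an isometry into $X^\perp$, and $C$ is a square matrix of norm at most one. Choose all three as functions of the answers. Since $\Gamma X\subseteq Y$,
$$\Gamma E=(P_{Y^\perp}\Gamma O)\,C.$$
The first factor is conditionally a standard Gaussian $N'\times N'$ matrix, and $s$ is at most its smallest singular value. By (F3), the conditional probability of $\mathcal S$ is at least $c_1t/2$.

**Conclusion.** Suppose that the algorithm always uses at most $h-1$ evaluations. On inputs that violate the range bound, stop it at that budget and use an arbitrary output if necessary. Make one more evaluation at its output $(\hat x,\hat y)$. Except with probability $O(1/N)$, we have $|u(\hat x,\hat y)-\nu|\le\epsilon$.

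The event $\mathcal A=\{u(\hat x,\hat y)\le\epsilon\}$ is determined by the answers and the algorithm's random choices. For large $N$ it has probability at least $1/4$, because $\Pr(\nu=0)\ge0.3$. Hence $\Pr(\mathcal A\cap\mathcal S)\ge c_1t/8$.

On the other hand, $\mathcal A$ implies $\nu\le2\epsilon$ except with probability $O(1/N)$. By (5), $\Pr(\mathcal A\cap\mathcal S)\le c_1t/16+O(1/N)$. Since $t=\Theta(1/\sqrt{\log N})$, the two bounds contradict each other for large $N$. □
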